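\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{Permutation Tests with Finite-Sample Control\\ of the Weak Null}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studentized permutation tests are exact when two distributions are equal, but they control size only asymptotically when two parameters are equal. This paper determines when the second guarantee can be made to hold in finite samples without losing local power. Call a functional polynomial if it has a bounded unbiased estimator. A one-sided permutation test with finite-sample level requires the derivative of the parameter to be proportional to a polynomial one, and this suffices for smooth functions of bounded moments. Consistent tests with exact size on the whole weak null exist if and only if the parameter is a monotone function of a ratio of polynomial functionals. They can then be taken to be permutation tests that are asymptotically equivalent to the $t$-test. Exact confidence sets for a difference of analytic parameters exist on three scales only: a ratio, its logarithm, and its arctangent. The results hold in convex models of any dimension. For nonparametric functions evaluated at a point, every permutation test with finite-sample level is trivial or biased, whereas local polynomial estimands admit exact tests at every bandwidth.
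\end{abstract}

\section{Introduction}

A studentized permutation test carries two guarantees of unequal strength. Under the sharp null, which says that two distributions coincide, its size is exact at every sample size. Under the weak null, which says only that a parameter has the same value in both populations, its size is correct in the limit. Bertanha and Chung (2023, henceforth BC) prove both guarantees for parameters estimated at root-$n$ or slower rates, and show that no local power is lost relative to the $t$-test. The weak null is usually the hypothesis of interest, yet it receives the weaker guarantee. One would like to know whether a better permutation test could control it in finite samples too.

This paper shows that the answer depends on an algebraic property of the parameter. We give three classifications, each for tests that retain local power at the sharp null. First, a one-sided permutation test can have finite-sample level under the weak null only if the derivative of the parameter is polynomial up to a scalar factor. For smooth functions of bounded moments the condition is also sufficient. Second, a consistent test can have size exactly $\alpha$ on the whole weak null if and only if the parameter is a monotone function of a ratio of polynomial functionals. In both positive cases we construct permutation tests that are asymptotically equivalent to the $t$-test. Third, exact confidence sets for a difference require the parameter to be such a ratio, its logarithm, or its arctangent.

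These criteria separate parameters that asymptotic theory treats alike (Table \ref{tab}). They also show that the asymptotic guarantee of BC cannot be upgraded in any of their four applications, even when a bound on smoothness is known. For regression problems with bounded outcomes, the only obstacle is smoothing bias. The population local polynomial coefficient is a ratio of polynomial functionals, and it can be tested exactly.

\begin{table}[ht]
\centering\small
\caption{Tests with Local Power at the Sharp Null (Bounded Data)}\label{tab}
\begin{tabular}{lcc}
\hline\hline
Parameter & Permutation test with & Consistent test with\\
 & finite-sample level & exact size\\
\hline
Mean, variance, regression slope & yes & yes\\
Local polynomial estimand & yes & yes\\
Correlation & yes & no\\
Mean plus two standard deviations & no & no\\
Quantile & no & no\\
Conditional mean or quantile at a point & no & no\\
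\hline\hline
\end{tabular}
\end{table}

The main technical step is a rigidity result (Proposition \ref{rigid}). A power function is a polynomial in $(P_1,P_2)$, and the weak null is an equivalence relation. If the polynomial vanishes on this relation and has nonzero slope at one point of the diagonal, we show that it has a factor $a(P_1)b(P_2)-a(P_2)b(P_1)$ that defines the relation locally. We also show that $a$ and $b$ have bounded unbiased estimators, which is not automatic in infinite dimensions.

\bigskip
\noindent{\it Related Literature}

Asymptotic robustness of permutation tests has been obtained by studentization (Neuhaus, 1993; Janssen, 1997; Chung and Romano, 2013; BC) and by prepivoting (Fogarty, 2021). Bugni, Canay, and Kim (2026) prove finite-sample validity beyond the sharp null for compatibility hypotheses, such as stochastic dominance. Our hypotheses instead compare a smooth scalar parameter.

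For a bounded mean, Romano and Wolf (2000) combine finite-sample validity with efficiency, and Hoeffding (1977) characterizes the symmetric statistics that have expectation zero under the null. Martinez-Taboada and Ramdas (2026) obtain efficient intervals by betting, and Orabona (2027) obtains efficient intervals with exact coverage. Our constructions apply the betting rule of Martinez-Taboada and Ramdas to blocks of $U$-statistics, and we claim no novelty for that rule. To our knowledge, the classifications are new.

Algebraic methods for similar tests go back to Linnik (1968). The closest work is McCormack (2025), who shows that a multinomial hypothesis has a nontrivial unbiased test if and only if a polynomial separates it from the alternative. That criterion does not address local power, and an algebraic null is not enough for our purpose (Example \ref{ex}). The impossibility results of Bahadur and Savage (1956), Kamat (2018), and Bertanha and Moreira (2020) rest on the null being dense in the alternative. Ours also hold in smoothness balls, where it is not dense and conservative tests have power (Armstrong and Koles\'ar, 2018). Andrews (2012) finds a related conflict between similarity and power for moment inequalities.

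The rigidity result is in the spirit of the Darboux--Jouanolou theorem on rational first integrals (Jouanolou, 1979). Its bilinear case corresponds to weighted utility in decision theory (Chew, 1983; Fishburn, 1983). The residue argument for confidence sets follows an idea of Rosenlicht (1974).

Section \ref{theory} gives the framework and the first two classifications. Section \ref{apps} treats nonparametric problems, and Section \ref{cs} treats confidence sets. All proofs are in the supplement that follows the references.

\section{Theory}\label{theory}

We observe independent \textit{iid} samples of sizes $n_1,n_2$ from $P_1,P_2$ on a common measurable space. Put $n=n_1+n_2$. Limits are taken with $n_1/n\to\lambda\in(0,1)$. The distributions belong to a model $\cP$, and $\theta:\cP\to\R$ is the parameter. Let $\cU$ be the linear span of the differences of members of $\cP$. A \emph{slice} is the affine hull of finitely many members of $\cP$.

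\begin{assumption}\label{A}
The model is convex, and $P+tu\in\cP$ for every $P\in\cP$, $u\in\cU$, and small $|t|$. On each slice $E$, the parameter is continuously differentiable on $E\cap\cP$. For every $P\in\cP$, the linear functional $\dot\theta_P(u)=\frac{d}{dt}\theta(P+tu)|_{t=0}$ is not zero.
\end{assumption}

Examples of such models are the distributions with full support on a finite set, the positive continuous densities on a cube, and the positive densities in an open H\"older ball. The first sentence of the assumption makes $E\cap\cP$ convex and open in $E$. It also makes $du/dP$ bounded.

A \emph{polynomial functional} is a map $P\mapsto\int\kappa\,dP^d$ with $d$ finite and $\kappa$ bounded and measurable. For pairs it is a map $(P_1,P_2)\mapsto\int\kappa\,d(P_1^d\times P_2^d)$. These functionals are closed under sums and products, and they restrict to ordinary polynomials on slices.

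A test $\phi\in[0,1]$ is a probability of rejection given the data $Z$. Its power $\beta(P_1,P_2)=\E\phi$ is a polynomial functional. Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$. Following Lehmann and Stein (1949), we call $\phi$ a \emph{permutation test} if
\begin{equation}\label{perm}
\frac1{n!}\sum_\pi\phi(Z^\pi)=\alpha\quad\text{for every data set,}
\end{equation}
where $\pi$ permutes the pooled observations. This covers the tests of BC with any statistic, in one-sided or two-sided form.

A test is \emph{valid} if $\beta\le\alpha$ whenever $\theta(P_1)\le\theta(P_2)$. It is \emph{exact} if $\beta=\alpha$ at every \emph{null pair}, that is, whenever $\theta(P_1)=\theta(P_2)$. Both are finite-sample properties. A sequence of tests is \emph{consistent} if $\beta\to1$ whenever $\theta(P_1)>\theta(P_2)$. The \emph{slope} of a test at the sharp null $(P,P)$ is
\[
\omega_P(u)=\tfrac{d}{dt}\beta(P+tu,P)\big|_{t=0},\qquad u\in\cU.
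\]
The test is \emph{flat} at $P$ if $\omega_P=0$.

\begin{lemma}\label{basic}
(a) A test satisfies \eqref{perm} if and only if $\beta(P,P)=\alpha$ for every distribution $P$.

(b) Under Assumption \ref{A}, let a test with $\beta(P,P)=\alpha$ be flat at $P$. If $P+u\in\cP$ and $t^2=n_1\int(du/dP)^2dP$, then
$|\beta(P+u,P)-\alpha|\le\frac12\{\exp(t^2)-1-t^2\}^{1/2}$.
\end{lemma}

The bound in (b) is of order $t^2$ uniformly in $n$, whereas the one-sided $t$-test gains power of order $t$. Thus, tests of size $\alpha$ at $(P,P)$ with the local power of the $t$-test are not flat for large $n$. Our necessary conditions use only this weak consequence of local power. Our constructions give more. We say that $\phi_n$ \emph{matches the $t$-test} at a null pair if $\phi_n-\I\{S_n>z\}\to0$ in probability, where $S_n$ is the studentized difference of the plug-in estimators. The two tests then have the same power against contiguous alternatives.

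We call $\theta$ a \emph{smooth function of moments} if $\theta(P)=G(\mu(P))$, where $\mu(P)=\int T\,dP$ for a bounded vector $T$, the set $\mu(\cP)$ is open, and $G$ is $C^2$ on it with bounded Hessian and with gradient bounded away from zero.

\begin{theorem}\label{valid}
Suppose Assumption \ref{A} holds, and fix $P_0\in\cP$.

(a) If some valid permutation test is not flat at $P_0$, then there are a bounded kernel $\kappa$ and a function $c\ge0$ with $c(P_0)>0$ such that
\begin{equation}\label{dir}
c(P)\,\dot\theta_P(u)=\int\kappa\,d(u\times P^d)\qquad\text{for all }P\in\cP,\ u\in\cU.
\end{equation}

(b) Conversely, let $\theta$ be a smooth function of moments that satisfies this condition. Then there is a consistent sequence of permutation tests, each of them valid, that matches the $t$-test at every null pair with $c(P_2)>0$ or $\mu(P_1)\ne\mu(P_2)$. In particular, these tests are not flat at $P_0$ for large $n$.
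\end{theorem}

Condition \eqref{dir} says that a multiple of the influence function has a bounded unbiased estimator. Exact size on the whole weak null demands more.

\begin{theorem}\label{exact}
Under Assumption \ref{A}, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a consistent sequence of exact tests, at least one of which is not flat at some $P_0\in\cP$.
\item[(ii)] There are polynomial functionals $a$ and $b>0$ and a strictly increasing function $F$ such that $\theta=F(a/b)$ on $\cP$.
\end{enumerate}
Under (ii), the tests can be chosen to be valid permutation tests with $\beta\ge\alpha$ at every alternative. They match the $t$-test for $a/b$ at every null pair where $a/b$ has a nonzero derivative at $P_1$ or $P_2$.
\end{theorem}

The tests in (i) are arbitrary. When (ii) fails, every exact sequence is therefore inconsistent, or flat at every sharp null and every sample size.

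\begin{example}\label{ex}
Let $(X,Y)$ have a positive continuous density on $[-1,1]^2$ and variances $v_X,v_Y>1/100$. The following parameters are smooth functions of the five moments of order at most two.

\emph{Regression slope.} The ratio $\mathrm{cov}/v_X$ satisfies Theorem \ref{exact}(ii).

\emph{Correlation.} With $V=v_Xv_Y$, we have $V^{3/2}\dot\theta=V\,\dot{\mathrm{cov}}-\frac12\mathrm{cov}\,\dot V$. Hence Theorem \ref{valid}(b) applies with $c>0$ everywhere. Theorem \ref{exact}(ii) fails, however. On a slice through the uniform distribution where only $s=\E XY$ and $v=\E Y^2$ vary, $R=a/b$ would satisfy $R(ts,t^2v)=R(s,v)$ for $t$ near one. After clearing denominators this holds for all $t$, and $t=-1$ contradicts the monotonicity of $F$.

\emph{The reference limit $\theta=\E Y+2\sqrt{v_Y}$.} Let $u_1$ move only $\E Y$ and $u_2$ only $\E Y^2$. Then $\dot\theta(u_1)=(\sqrt{v_Y}-2\E Y)\,\dot\theta(u_2)$. Along $P_0+tu_2$, the factor in parentheses is not rational in $t$, so \eqref{dir} forces $c(P_0)=0$. Exact tests with nonconstant power do exist. Indeed, the product of the four versions of $\theta(P_1)-\theta(P_2)$ obtained by changing the signs of the square roots is polynomial and vanishes on the null. But every exact test is flat, because its slope also satisfies \eqref{dir} for some real $c$ (Section \ref{pvalid}).
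\end{example}

The positive results rest on one construction. Let $D(P_1,P_2)=\int\kappa\,d(P_1^d\times P_2^d)$, scaled so that $|\kappa|\le1$. Form $J=\lfloor n^{3/4}\rfloor$ disjoint blocks, each with $m_k=\lfloor n_k/J\rfloor$ observations from sample $k$. In each block compute the $U$-statistic for $D$. Let $\hat s^2$ be the mean square of $\lfloor n^{1/2}\rfloor$ of these statistics, and call the others $V_1,\dots,V_N$. Starting from $M_0=\alpha$, put
\begin{equation}\label{bet}
M_{j+1}=M_j+H_j(M_j)V_{j+1},\qquad
H_j(m)=\min\Big\{n^{-1/8}m(1-m),\ \frac{\Phi'(\Phi^{-1}(m))}{\hat s\sqrt{N-j}}\Big\}.
\end{equation}
The second entry of the minimum is the bet of Martinez-Taboada and Ramdas (2026). The test is $\phi^D=M_N$. If $n<256$ or $\min_km_k<d$, set $\phi^D=\alpha$ by default.

Let $\psi_1(y)$ be the derivative of $D$ in its first argument in the direction $\delta_y-P_1$, and define $\psi_2$ likewise. Let $\bar\psi_k$ be the average of $\psi_k$ over sample $k$, and put $\sigma_n^2=\sum_k(n/n_k)\V_{P_k}\psi_k$.

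\begin{proposition}\label{constr}
(a) For all distributions $P_1,P_2$, the power of $\phi^D$ is $\alpha+Dw$, where $w\ge0$ is a polynomial functional. Outside the default case, $w>0$.

In the next two parts, $\kappa,P_1,P_2$ may vary with $n$, with $d$ fixed.

(b) If $\liminf D>0$, then $\beta\to1$.

(c) If $\sqrt nD=O(1)$ and $\liminf\sigma_n>0$, then
$\phi^D-\I\{\sqrt n(D+\bar\psi_1+\bar\psi_2)/\sigma_n>z\}\to0$ in probability.
\end{proposition}

\begin{remark}
Each $H_j$ is concave and lies between $0$ and $m(1-m)/2$, so its slopes are at most $1/2$ in absolute value. Hence $M_N=M_N(\alpha)$ is increasing in $\alpha$. It follows that $M_N(\alpha/2)+1-M_N(1-\alpha/2)$ is a two-sided test with size exactly $\alpha$ whenever $D=0$.
\end{remark}

\begin{remark}
Unbiased two-sided tests do not escape Theorem \ref{exact}. Suppose $\beta\ge\alpha$ with equality on the null, and $t\mapsto\beta(P_0+tu,P_0)$ has nonzero second derivative at zero. The derivative of $\beta$ in its first argument along $u$ then vanishes on the null and has nonzero slope at $P_0$. Proposition \ref{rigid} applies to it, and consistency yields (ii) by the same proof.
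\end{remark}

\section{Applications}\label{apps}

\subsection{Functions Evaluated at a Point}\label{point}

For the parameters studied by BC, the derivative is unbounded relative to the total variation norm $\|\cdot\|$. This leads to a conclusion that is stronger than flatness and covers two-sided tests as well.

\begin{proposition}\label{unb}
Suppose Assumption \ref{A} holds and $\sup\{|\dot\theta_{P_0}(u)|:u\in\cU,\ \|u\|\le1\}=\infty$. Let a test satisfy $\beta(P_0,P_0)=\alpha$, and $\beta\le\alpha$ at every null pair. Then either $\beta\equiv\alpha$ on $\cP^2$, or
\[
\beta(P_0+tu_1,P_0+tu_2)=\alpha+t^lg_l(u_1,u_2)+O(t^{l+1})
\]
for an even $l\ge2$ and a nonzero homogeneous polynomial $g_l\le0$ on $\cU^2$. In the second case the power is below $\alpha$ at alternatives arbitrarily close to $(P_0,P_0)$. If the test is exact, then $\beta\equiv\alpha$.
\end{proposition}

Let $\cP$ consist of the positive densities $p$ on $[0,1]^2$ in a given open H\"older ball. The conditional mean and the conditional $\chi$-quantile of $Y$ at $X=x$ have respective derivatives
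\[
\frac{\int(y-\theta)u(x,y)\,dy}{\int p(x,y)\,dy}
\qquad\text{and}\qquad
\frac{\int(\chi-\I\{y\le\theta\})u(x,y)\,dy}{p(x,\theta)}.
\]
Take $u_j(x',y)=\eta(j(x'-x))(y-1/2)$, where $\eta$ is smooth and compactly supported with $\eta(0)=1$. Then $\|u_j\|\to0$, while both derivatives stay at positive constants. Proposition \ref{unb} thus applies to controlled means and controlled quantiles. With $x=0$, it applies to the regression discontinuity test of BC given the sample split.

The proof uses only that the power is polynomial and that the contrast has an unbounded derivative. It therefore applies unchanged to the one-sample contrast $p(0^+)-p(0^-)$ at a symmetric density, with a H\"older ball on each side of zero. This is the fourth application of BC.

\subsection{Controlled Means at a Given Bandwidth}

The picture changes for the quantity that a local polynomial regression actually estimates. Let $|Y|\le B$ with $B$ known, and let $K$ be a bounded kernel that is positive on $(-1,1)$ and zero outside $[-1,1]$. Let $\theta_h(P)$ be the intercept of the population least-squares regression of $Y$ on a polynomial of order $\rho$ in $X-x$, with weights $K((X-x)/h)$.

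\begin{proposition}\label{lpr}
For every $h,n_1,n_2$, there is a permutation test that is valid and exact for $\theta_h$ over all pairs of distributions for which $\theta_h$ is defined.

Suppose further that $h\to0$, $nh\to\infty$, and $\sqrt{nh}\{\theta_h(P_1)-\theta_h(P_2)\}=O(1)$. Let the density of $X$ and the conditional variance of $Y$ be continuous and positive at $x$ in both populations, from one side if $x$ is a boundary point. Then $\phi-\I\{S_n>z\}\to0$ in probability, where $S_n$ is the local polynomial $t$-statistic with White standard errors.
\end{proposition}

If both regression functions are polynomials of order $\rho$ inside the window, this test is exact for equality of conditional means at $x$. The covariate distributions and the conditional variances may differ arbitrarily. In general, smoothing bias is the only source of size distortion.

\subsection{Quantiles}

Fixing the bandwidth does not help for quantiles. In the model of Section \ref{point}, let $\theta(P)$ solve $\E_P[K(X)(\I\{Y\le\theta\}-\chi)]=0$, where $\chi\in(0,1)$ and $K\ge0$ is bounded with $\int_0^1K>0$. The choice $K\equiv1$ gives the ordinary quantile.

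\begin{proposition}\label{quant}
For this parameter, every valid permutation test and every exact test is flat at every $P\in\cP$, for all sample sizes.
\end{proposition}

Consequently, any one-sided permutation test for medians that has the local power of the $t$-test over-rejects somewhere in the weak null for every large $n$. No choice of statistic removes this.

\section{Confidence Sets}\label{cs}

Theorem \ref{exact} is invariant to monotone transformations of $\theta$, but the difference $\theta(P_1)-\theta(P_2)$ is not. Describe a confidence set for this difference by the probability $\phi_\delta$ that it excludes $\delta$ given the data, and let $\beta_\delta=\E\phi_\delta$. The set is \emph{exact} if $\beta_\delta=\alpha$ whenever $\theta(P_1)-\theta(P_2)=\delta$. It is \emph{informative at $P_0$} if $\phi_0$ is not flat at $P_0$ and $\beta_\delta\to\beta_0$ pointwise as $\delta\downarrow0$. The last condition is automatic for a lower confidence bound $L$, since then $\beta_\delta=\Pr(L>\delta)$.

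\begin{theorem}\label{conf}
Suppose Assumption \ref{A} holds and $\theta$ is real analytic on slices. An exact confidence set that is informative at $P_0$ exists for some sample sizes if and only if one of the identities
\begin{equation}\label{scales}
p=q\,\theta,\qquad p=q\exp(\theta/\tau),\qquad p\cos(\theta/\tau)=q\sin(\theta/\tau)
\end{equation}
holds on $\cP$, for a constant $\tau>0$ and polynomial functionals $p,q$ that are not both zero at $P_0$.
If $(p,q)$ vanishes nowhere on $\cP$, each $\phi_\delta$ can be chosen to match the $t$-test for the value $\delta$.
\end{theorem}

Thus one can compare ratios of polynomial functionals by subtracting them, by dividing them, or by measuring the angle between them, and in no other way. For two proportions, each identity in \eqref{scales} makes the derivative of $\theta$ a rational function of the proportion. Exact informative sets exist for the risk difference, the log risk ratio, and the log odds ratio. They do not exist for probit, complementary log-log, or arcsine differences, although all six scales define the same null at $\delta=0$.

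\section{Conclusion}

Whether a permutation test can control the weak null in finite samples is decided by the algebraic form of the parameter. For ratios of polynomial functionals, exact size costs nothing asymptotically. For quantiles and for functions evaluated at a point, finite-sample level is incompatible with the local power of the $t$-test.

The results have limits. They concern scalar parameters, and the converse in Theorem \ref{valid} is proved only for smooth functions of moments. The negative results do not apply to tests that are strictly conservative under the sharp null. Our tests are randomized, although the randomization vanishes asymptotically. Their block sizes were chosen to keep the proofs short, and we have not studied their power in small samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper.

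Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Bertanha, M. and E. Chung (2023). Permutation tests at nonparametric rates. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2102.13638.

Bertanha, M. and M. J. Moreira (2020). Impossible inference in econometrics: theory and applications. \emph{J. Econometrics} 218, 247--270.

Bugni, F. A., I. A. Canay, and D. Kim (2026). Permutation tests for compatibility. arXiv:2612.27481.

Chew, S. H. (1983). A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. \emph{Econometrica} 51, 1065--1092.

Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.

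Fishburn, P. C. (1983). Transitive measurable utility. \emph{J. Econom. Theory} 31, 293--317.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Fried, M. D. and M. Jarden (2008). \emph{Field Arithmetic}, 3rd ed. Springer.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \emph{Statist. Probab. Lett.} 36, 9--21.

Jouanolou, J.-P. (1979). \emph{\'Equations de Pfaff alg\'ebriques}. Springer.

Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. \emph{Econometric Theory} 34, 694--703.

Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20, 28--45.

Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. Amer. Math. Soc.

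Martinez-Taboada, D. and A. Ramdas (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.} 21, 1760--1779.

Orabona, F. (2027). Leave-one-out testing by betting. arXiv:2612.40567.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Rosenlicht, M. (1974). The nonminimality of the differential closure. \emph{Pacific J. Math.} 52, 529--537.
\par}

\newpage
\appendix
\begin{center}\Large Supplement\end{center}

\noindent\textit{Section \ref{SA} proves the results of Sections \ref{theory} and \ref{cs}. Section \ref{SB} proves the applications, and Section \ref{SC} collects algebraic lemmas. Throughout, $\cN$ is the set of null pairs and $\mathcal A$ is the affine hull of $\cP$. Polynomial functionals are extended to $\mathcal A$ through their kernels.}

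\section{Proofs of Theorems}\label{SA}

\subsection{Proof of Lemma \ref{basic} - Size and Slope}

(a) Integrating \eqref{perm} gives one direction. For the other, let $\bar\phi$ be the left side of \eqref{perm} minus $\alpha$, and take $P=\sum_ip_i\delta_{z_i}$. Then $\int\bar\phi\,dP^n$ is a homogeneous polynomial in $(p_1,\dots,p_n)$ that vanishes on the simplex, so it is zero. Its coefficient on $p_1\cdots p_n$ is $n!\,\bar\phi(z_1,\dots,z_n)$.

(b) Let $\xi_i$ be $du/dP$ evaluated at the $i$th observation of the first sample. Put $W=\prod_i(1+\xi_i)-1-\sum_i\xi_i$. Under $(P,P)$,
\[
\beta(P+u,P)-\alpha-\omega_P(u)=\E[(\phi-\tfrac12)W],\qquad \E W^2=(1+t^2/n_1)^{n_1}-1-t^2.
\]
The Cauchy--Schwarz inequality gives the bound. \qed

\subsection{Proof of Proposition \ref{constr} - Construction}

\subsubsection{Size and Consistency}

The $V_j$ are \textit{iid} in $[-1,1]$ with mean $D$, and they are independent of $\hat s\le1$. Let $\mathcal F_j$ be generated by $\hat s,V_1,\dots,V_j$. The first entry of the minimum in \eqref{bet} keeps $M_j$ in $(0,1)$. Taking expectations gives (a), with $w=\sum_j\E H_j(M_j)$.

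For (b), write $H_j(M_j)=f_jM_j(1-M_j)$. Since $\Phi'(\Phi^{-1}(m))\ge c_1m(1-m)$ for a constant $c_1\in(0,1)$, we have $c_1N^{-1/2}\le f_j\le n^{-1/8}\le1/2$. The odds $O_j=(1-M_j)/M_j$ satisfy
\[
\frac{O_{j+1}}{O_j}=1-\frac{f_jV_{j+1}}{1+f_j(1-M_j)V_{j+1}}\le1-f_jV_{j+1}+2f_j^2.
\]
For large $n$, therefore, $\E[O_{j+1}\mid\mathcal F_j]\le(1-c_1DN^{-1/2}/2)\,O_j$. Hence $\E(1-M_N)\le\E O_N\to0$.

\subsubsection{Asymptotic Equivalence}

Let $s^2=\V V_1$ and $B_j=\sum_{i\le j}V_i/(s\sqrt N)$. By the Hoeffding decomposition, $V_1-D$ is the sum of the block averages of $\psi_1$ and $\psi_2$ and an orthogonal remainder of variance $O(m_1^{-2})$. Thus $s^2=(1+o(1))\sigma_n^2J/n\asymp n^{-1/4}$. The blocks $V_1,\dots,V_N$ use all but $o(n)$ observations, so
\[
B_N=\sqrt n(D+\bar\psi_1+\bar\psi_2)/\sigma_n+o_p(1).
\]
The increments of $B_j$ are $O(n^{-1/4})$ and its total drift is bounded. Hence the Lindeberg theorem applies to it, and $\max_j|B_j|=O_p(1)$. It suffices to show $M_N-\I\{B_N>z\}\to0$ in probability.

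We have $\E V_1^2=s^2(1+o(1))$ and $\V(V_1^2)\le\E V_1^2$. Since $n^{1/2}s^2\to\infty$, it follows that $\hat s/s\to1$ in probability. We work on the event $1/2\le\hat s/s\le2$.

Fix $\eta\in(0,1/2)$ and $C>|z|$. Put $X_j=\Phi^{-1}(M_j)$ and $j_\eta=\lfloor(1-\eta)N\rfloor$. Let $j^*$ be the smaller of $j_\eta$ and the first $j$ with $|X_j|>C$. For $j<j^*$, the second entry in \eqref{bet} is $O(n^{-1/4})$ and the first is of order $n^{-1/8}$. The second is therefore the minimum for large $n$. With $r=N-j$ and $\xi_j=V_{j+1}/(\hat s\sqrt r)$, a Taylor expansion of $\Phi^{-1}$ gives $X_{j+1}=X_j+\xi_j+\frac12X_j\xi_j^2+O(|\xi_j|^3)$. Hence
\[
\sqrt{r-1}\,X_{j+1}=\sqrt r\,X_j+\frac{V_{j+1}}{\hat s}+\frac{X_j}{2\sqrt r}\Big(\frac{V_{j+1}^2}{\hat s^2}-1\Big)+\sqrt r\,O\big(|\xi_j|^3+|\xi_j|/r+r^{-2}\big).
\]
Divide by $\sqrt N$ and sum. The last terms contribute $o_p(1)$, because $\max|\xi_j|=O(n^{-1/4})$ and $\sum\xi_j^2=O_p(1)$. The third terms have predictable coefficients of order $1/N$. They contribute a martingale of variance $O(1/(Ns^2))=o(1)$ and a drift of order $|\E V_1^2/\hat s^2-1|=o_p(1)$. By Doob's inequality and $X_0=-z$,
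\[
\max_{j\le j^*}\big|\sqrt{1-j/N}\,X_j-(B_j-z)\big|=o_p(1).
\]
As $\max_j|B_j|=O_p(1)$, a large $C$ makes $j^*=j_\eta$ with limiting probability arbitrarily close to one. Thus $M_{j_\eta}=\Phi((B_{j_\eta}-z)/\sqrt\eta)+o_p(1)$.

Put $I=\I\{B_{j_\eta}>z\}$. By asymptotic normality, both $\limsup_n\E|M_{j_\eta}-I|$ and $\limsup_n\Pr(I\ne\I\{B_N>z\})$ tend to zero with $\eta$. Finally, since $M_N\in[0,1]$ and $I\in\{0,1\}$,
\[
\E\big[|M_N-I|\mid\mathcal F_{j_\eta}\big]=\big|\E[M_N\mid\mathcal F_{j_\eta}]-I\big|\le|M_{j_\eta}-I|+\sum_{j=j_\eta}^{N-1}\frac{|D|}{\hat s\sqrt{N-j}}.
\]
The sum is $O(\sqrt\eta)$. Letting $n\to\infty$ and then $\eta\to0$ proves (c). \qed

\subsection{Proof of Theorem \ref{valid} - Finite-Sample Level}\label{pvalid}

(a) Differentiating $\beta$ shows that $\omega_P(u)$ has the form of the right side of \eqref{dir}. If $\dot\theta_P(u)<0$, validity gives $\beta(P+tu,P)\le\alpha=\beta(P,P)$ for small $t>0$, so $\omega_P(u)\le0$. A linear functional that is nonpositive on the half-space $\{\dot\theta_P<0\}$ equals $c(P)\dot\theta_P$ with $c(P)\ge0$. The test is not flat at $P_0$, so $c(P_0)>0$.

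For an exact test, the Lagrange multiplier rule on slices gives $\omega_P=c(P)\dot\theta_P$ with $c(P)$ real.

(b) Write $\mu_k=\mu(P_k)$, and bound the norm of the Hessian of $G$ by $2C_0$. Choose $u_j\in\cU$ so that $\int T\,du_j$ is the $j$th unit vector. Taking $u=u_j$ in \eqref{dir} shows that $\gamma(P)=c(P)\nabla G(\mu(P))$ is a vector of polynomial functionals. In particular, $c$ has a finite upper bound $\bar c$. For $\eta_1,\eta_2\in\mu(\cP)$, let $L_k(\mu)=G(\eta_k)+\nabla G(\eta_k)'(\mu-\eta_k)$, and define
\begin{align*}
D^0&=\gamma(P_2)'(\mu_1-\mu_2)-\bar cC_0|\mu_1-\mu_2|^2,\\
D^\eta&=|\mu_1-\mu_2|^2\big\{L_1(\mu_1)-L_2(\mu_2)-C_0|\mu_1-\eta_1|^2-C_0|\mu_2-\eta_2|^2\big\}.
\end{align*}
These are polynomial functionals with uniformly bounded kernels and degrees. They vanish whenever $P_1=P_2$, even outside the model. By Taylor's theorem, on $\cP^2$,
\[
D^0\le c(P_2)\{\theta(P_1)-\theta(P_2)\},\qquad D^\eta\le|\mu_1-\mu_2|^2\{\theta(P_1)-\theta(P_2)\}.
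\]

Let $\eta_k$ be the mean of $T$ over $\lfloor n_k^{3/4}\rfloor$ observations of sample $k$. Choose $D=D^\eta$ if $\eta_1,\eta_2\in\mu(\cP)$ and $|\eta_1-\eta_2|>n^{-1/4}$, and $D=D^0$ otherwise. Apply $\phi^D$ to the remaining observations. Conditional on $(\eta_1,\eta_2)$, Proposition \ref{constr}(a) gives validity and $\beta(P,P)=\alpha$ for every $P$. By Lemma \ref{basic}(a), this is a permutation test.

Note that $\eta_k-\mu_k=O_p(n^{-3/8})$. There are three cases.
\begin{itemize}
\item At a null pair with $\mu_1=\mu_2$, the choice is $D^0$ with probability tending to one. Here $D^0=0$ and $\psi_1=-\psi_2=c(P_2)\nabla G(\mu_2)'(T-\mu_2)$.
\item At a null pair with $\mu_1\ne\mu_2$, the choice is $D^\eta$ with probability tending to one. Here $D^\eta=O_p(n^{-3/4})$, and $\psi_k$ converges uniformly to $(-1)^{k+1}|\mu_1-\mu_2|^2\nabla G(\mu_k)'(T-\mu_k)$.
\item At an alternative, the choice is again $D^\eta$, which converges to a positive limit.
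\end{itemize}
In the first two cases, $\psi_1$ and $-\psi_2$ tend to a common positive multiple of the influence functions of $\theta$, provided $c(P_2)>0$ in the first. Parts (c) and (b) of Proposition \ref{constr}, applied conditionally along subsequences, give the match with the $t$-test and consistency. Lemma \ref{basic}(b) gives the last claim. \qed

\subsection{Proof of Theorem \ref{exact} - Exact Size}

\subsubsection{Local Structure of the Null}

Fix $P_0\in\cP$ and $u\in\cU$. Put $x_0=(P_0,P_0)$, and let $\partial$ denote differentiation in the first argument along $u$.

\begin{proposition}\label{rigid}
Let $g$ be a polynomial functional that vanishes on $\cN$, with $\partial g(x_0)\ne0$. There are polynomial functionals $a,b$ with $a(P_0)=0$, $b(P_0)=1$, $\dot a_{P_0}(u)=1$, and a slice $E_0$, such that
\[
f(P_1,P_2)=a(P_1)b(P_2)-a(P_2)b(P_1)
\]
has the following properties on every slice $E\supset E_0$.
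\begin{enumerate}
\item[(1)] Near $x_0$, the set $\cN\cap E^2$ is the zero set of $f$.
\item[(2)] Every polynomial on $E^2$ that vanishes on $\cN$ near $x_0$ is divisible by $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
We consider slices $E$ that contain the line $P_0+\R u$ and on which $\dot\theta_{P_0}\neq0$. Steps 1--3 take place on one such slice.

\emph{Step 1: the irreducible factor.} By the Lagrange multiplier rule, $\nabla g(x_0)$ is a multiple of the gradient of $\theta(P_1)-\theta(P_2)$. Hence $\dot\theta_{P_0}(u)\ne0$. Near $x_0$, both $\cN\cap E^2$ and $\{g=0\}$ are graphs that give the $u$-coordinate of $P_1$ as a function of the other coordinates. One is contained in the other, so they coincide.

Since $\nabla g(x_0)\ne0$, we can write $g=f_Er_E$ with $f_E$ irreducible, $f_E(x_0)=0$, and $r_E(x_0)\ne0$. Normalize so that $\partial f_E(x_0)=1$. Then $f_E$ has property (1), and Lemma \ref{div} gives it property (2). We drop the subscript until Step 4.

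The polynomial $f(P_2,P_1)$ vanishes on $\cN$ near $x_0$ and has the same degree as $f$, so it is a constant multiple of $f$. Also $f(P,P)\equiv0$, so the derivatives in the two arguments at $x_0$ are opposite. Thus $f(P_2,P_1)=-f(P_1,P_2)$.

\emph{Step 2: sections are irreducible.} View $f$ as a polynomial in $P_1$ over the field $\mathbb K$ of rational functions of $P_2$. It is irreducible by Gauss's lemma. Over the algebraic closure of $\mathbb K$, its irreducible factors are Galois conjugates of one another. The point $P_1=P_2$ has coordinates in $\mathbb K$ and is a zero of $f$. It is therefore a zero of every factor. If there were two or more factors, we would have $\partial f(P_2,P_2)\equiv0$, contrary to $\partial f(x_0)=1$. So $f$ is absolutely irreducible over $\mathbb K$. By Lemma \ref{bertini}, there is a nonzero polynomial $\Delta$ such that $f(\cdot,Q)$ is irreducible whenever $\Delta(Q)\ne0$.

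\emph{Step 3: transitivity forces rank two.} Let $(Q,Q')\in\cN$ be near $x_0$ with $\Delta(Q)\Delta(Q')\ne0$. Near $Q$, both $f(\cdot,Q)$ and $f(\cdot,Q')$ have nonzero gradient and zero set $\{\theta=\theta(Q)\}$. They are irreducible, so they are proportional by Lemma \ref{div}. Such pairs are dense in $\cN\cap E^2$ near $x_0$, because the two projections of this hypersurface onto $E$ are open maps there. Hence, for any fixed $A,B\in E$, the polynomial
\[
\Pi(Q,Q')=f(A,Q)f(B,Q')-f(B,Q)f(A,Q')
\]
vanishes on $\cN$ near $x_0$. By (2), it is divisible by $f(Q,Q')$. By antisymmetry, $f$ has the same degree in each argument, and $\Pi$ has at most that degree in each argument. The quotient is therefore constant.

Take $A=P_0$ and any $B$ with $f(B,P_0)\ne0$. Evaluating at $(Q,Q')=(B,A)$ shows that the constant is $f(A,B)$. This gives
\begin{equation}\label{ab}
f(Q,Q')=a(Q)b(Q')-a(Q')b(Q),\qquad a(Q)=f(Q,P_0),\quad b(Q)=\frac{f(B,Q)}{f(B,P_0)}.
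\end{equation}

\emph{Step 4: from slices to the model.} If $E\subset E'$, the restriction of $f_{E'}$ to $E^2$ is nonzero and divisible by $f_E$. Hence $\deg f_E\le\deg f_{E'}$. The degree of $g$ on $E^2$ is also nondecreasing in $E$, and both degrees are bounded. Choose $E_0$ to maximize both. For $E_0\subset E\subset E'$, equality of degrees and the normalization show that $f_{E'}$ restricts to $f_E$. Then $r_{E'}$ restricts to $r_E$.

We obtain functions $f,r$ on $\mathcal A^2$ with $g=fr$, whose degrees are the same on all slices containing $E_0$. They are coprime on $E_0^2$, since $f$ is irreducible and $f(x_0)=0\ne r(x_0)$. By Lemma \ref{hensel}, $f$ is a polynomial functional. So are $a$ and $b$ in \eqref{ab}, with $B$ fixed in $E_0$.
\end{proof}

\subsubsection{Global Argument}

Assume (i). Apply Proposition \ref{rigid} to $g=\beta-\alpha$ for a test that is not flat at $P_0$. By property (2), $f$ divides $\beta_n-\alpha$ on every slice containing $E_0$, for \emph{every} test in the sequence. If $\theta(P)>\theta(Q)$, consistency gives $\beta_n(P,Q)\ne\alpha$ for large $n$, and so $f(P,Q)\ne0$. By antisymmetry,
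\begin{equation}\label{imp}
f(P,Q)=0\ \Longrightarrow\ \theta(P)=\theta(Q)\qquad\text{for all }P,Q\in\cP.
\end{equation}
As $\theta$ is not constant, $(a,b)$ vanishes nowhere on $\cP$. By convexity, there is a unique angle $\vartheta(P)$, continuous on slices and zero at $P_0$, such that $(b,a)$ is a positive multiple of $(\cos\vartheta,\sin\vartheta)$. Its range $\mathcal J$ is an interval. By \eqref{imp}, $\theta=\Psi(\vartheta)$ for a function $\Psi$ on $\mathcal J$ that takes equal values at points a distance $\pi$ apart.

Each compact subinterval of $\mathcal J$ lies in the image of a compact segment of $\cP$. On that segment $\vartheta$ is a quotient map, so $\Psi$ is continuous. A local extremum of $\Psi$ would give a point $P$ with $\dot\theta_P=0$. Hence $\Psi$ has none. It follows that $\Psi$ is strictly monotone and $\mathcal J$ is open, and so $\mathcal J$ has length at most $\pi$. After a rotation of $(b,a)$ we have $\mathcal J\subset(-\pi/2,\pi/2)$. Then $b>0$ and $a/b=\tan\vartheta$. Changing the sign of $a$ if needed gives (ii).

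Now assume (ii). Put $R=a/b$ and
\[
D=a(P_1)b(P_2)-a(P_2)b(P_1)=b(P_1)b(P_2)\{R(P_1)-R(P_2)\}.
\]
This functional has the sign of $\theta(P_1)-\theta(P_2)$ on $\cP^2$, and $D(P,P)=0$ for every distribution $P$. By Proposition \ref{constr} and Lemma \ref{basic}(a), the tests $\phi^D$ are consistent, valid, and exact permutation tests, with $\beta\ge\alpha$ at alternatives. Their slope is $w(P,P)b(P)^2\dot R_P$. For large $n$ it is nonzero at some $P$, since $R$ is not constant.

At a null pair, $\psi_1$ and $-\psi_2$ equal $b(P_1)b(P_2)$ times the influence functions of $R$ at $P_1$ and $P_2$. Such a function has positive variance when $\dot R\ne0$. Proposition \ref{constr}(c) completes the proof. \qed

\subsection{Proof of Theorem \ref{conf} - Confidence Sets}

\subsubsection{Sufficiency}

Write $p_k=p(P_k)$ and $q_k=q(P_k)$. In the three cases of \eqref{scales}, let $D_\delta$ be, respectively,
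\begin{gather*}
p_1q_2-p_2q_1-\delta q_1q_2,\qquad p_1q_2-\exp(\delta/\tau)p_2q_1,\\
(p_1q_2-p_2q_1)\cos(\delta/\tau)-(q_1q_2+p_1p_2)\sin(\delta/\tau).
\end{gather*}
Put $d=\theta(P_1)-\theta(P_2)-\delta$. On $\cP^2$ these equal
\[
q_1q_2\,d,\qquad q_1p_2\exp(\delta/\tau)\{\exp(d/\tau)-1\},\qquad \zeta_1\zeta_2\sin(d/\tau),
\]
where $\zeta=q\cos(\theta/\tau)+p\sin(\theta/\tau)$. Thus $D_\delta$ vanishes when $d=0$, and $D_0$ has nonzero slope at $P_0$. Scale the kernels continuously in $\delta$ and take $\phi_\delta=\phi^{D_\delta}$. The recursion \eqref{bet} is continuous in the kernel, so $\beta_\delta$ is continuous in $\delta$. By Proposition \ref{constr}(a), the set is exact, and informative at $P_0$ for large $n$.

If $(p,q)$ vanishes nowhere, the factors $q_1q_2$, $q_1p_2$, and $\zeta_1\zeta_2$ are positive by connectedness. Proposition \ref{constr}(c) then gives the match with the $t$-test.

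\subsubsection{The Scale Has a Rational Derivative}

For necessity, let $g_\delta=\beta_\delta-\alpha$. Apply Proposition \ref{rigid} to $g_0$, and put $R=a/b$ and $R_0(s)=R(P_0+su)$. Since $R_0'(0)=1$, the equation $F(R_0(s))=\theta(P_0+su)$ defines an analytic function $F$ near zero, with $F'(0)\ne0$. By property (1), $\theta=F(R)$ near $P_0$ on every slice containing $E_0$.

On $E_0^2$, the $g_\delta$ have bounded degree, so their coefficients converge to those of $g_0$ as $\delta\downarrow0$. For $P\in E_0$ near $P_0$, choose $s_\delta\to0$ with $\theta(P+s_\delta u)=\theta(P)+\delta$. Exactness gives
\[
0=g_\delta(P+s_\delta u,P)=g_\delta(P,P)+s_\delta\{\partial g_0(P,P)+o(1)\}.
\]
Since $s_\delta/\delta\to1/\dot\theta_P(u)$, we get $-g_\delta(P,P)/\delta\to\partial g_0(P,P)/\dot\theta_P(u)$. A pointwise limit of polynomials of bounded degree on an open set is a polynomial, and this limit is nonzero at $P_0$. Hence $\dot\theta_P(u)$ is rational in $P$ near $P_0$. So is $F'(R(P))=\dot\theta_P(u)/\dot R_P(u)$. Write it as $A(P)/B(P)$ with $B(P_0)\ne0$.

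The polynomial $A(P_1)B(P_2)-A(P_2)B(P_1)$ vanishes on $\cN$ near $x_0$, so $f$ divides it. Therefore, for all but finitely many $r\in\mathbb C$, the function $(A/B)(P_0+su)$ takes the same value at all complex solutions $s$ of $R_0(s)=r$. This value is the average over the solutions, which is a rational function of $r$ by the theorem on symmetric functions. It equals $F'(r)$ for real $r$ near zero. Thus $F'$ is rational.

\subsubsection{Residues}

Take a basis $\gamma_1,\dots,\gamma_m$ of the additive group generated by the residues of $F'$. Partial fractions give
\[
F'=v_0'+\sum_{j=1}^m\gamma_j\,v_j'/v_j,
\]
where the $v_j$ are complex rational functions. For $j\ge1$, $v_j$ is nonconstant and has no zero or pole at the origin. The $\gamma_j$ are linearly independent over $\mathbb Q$. If $m=0$, then $F$ is rational. Suppose $m\ge1$.

For small $\delta>0$, the polynomial $g_\delta(P_0+su,P_0+s'u)$ is nonzero and vanishes on the arc $F(R_0(s))=F(R_0(s'))+\delta$. Along this arc, $s$ is therefore an algebraic function of $s'$. On its compact Riemann surface, $x=R_0(s)$ and $y=R_0(s')$ are meromorphic and satisfy $F'(x)\,dx=F'(y)\,dy$. Comparing residues at any point gives
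\[
\sum_{j=1}^m\gamma_j\operatorname{ord}\{v_j(x)/v_j(y)\}=0.
\]
By linear independence, $v_1(x)/v_1(y)$ has no zeros or poles, so it is constant.

Put $W=v_1\circ F^{-1}$ and $t_0=\theta(P_0)$. We have shown that $W(t+\delta)/W(t)$ is constant in $t$ near $t_0$, for every small $\delta>0$. Hence $(W'/W)(t_0+\delta)=(W'/W)(t_0)$ for these $\delta$, and $W'/W$ is a constant $\nu\ne0$. So $\exp(\nu F)$ is a constant multiple of $v_1$ and is rational.

The residues of $\nu F'=v_1'/v_1$ are integers, not all zero. The residues of the real function $F'$ are closed under conjugation. Therefore $\bar\nu/\nu$ is rational, and $\nu$ is real or purely imaginary. In the first case $\exp(F/\tau)$ is rational with $\tau=1/|\nu|$. In the second, $\tan(F/\tau)$ is rational with $\tau=2/|\nu|$.

In all cases, one of $F$, $\exp(F/\tau)$, $\tan(F/\tau)$ is a rational function that is real on an interval. Write it as $A_1/A_2$, with coprime real polynomials of degree at most $l$. Put $p=b^lA_1(a/b)$ and $q=b^lA_2(a/b)$. These are polynomial functionals, not both zero at $P_0$. The corresponding identity in \eqref{scales} holds near $P_0$ on every slice containing $E_0$. By analyticity it holds on all of $\cP$. \qed

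\section{Proofs of Applications}\label{SB}

\subsection{Proof of Proposition \ref{unb} - Functions Evaluated at a Point}

Expand $\beta(P_0+u_1,P_0+u_2)-\alpha=\sum_{l\ge1}g_l(u_1,u_2)$ into homogeneous parts. Each $g_l$ is a sum of integrals of $\phi$ against product measures, so it is continuous in total variation. If all parts vanish, then $\beta\equiv\alpha$. Otherwise let $g_l$ be the first nonzero part.

Choose $e_j\in\cU$ with $\dot\theta_{P_0}(e_j)=1$ and $\|e_j\|\to0$. Suppose $\dot\theta_{P_0}(u_1)=\dot\theta_{P_0}(u_2)$. The implicit function theorem gives $s(t)=o(t)$ such that $(P_0+tu_1+s(t)e_1,\,P_0+tu_2)$ is a null pair. Dividing $\beta-\alpha\le0$ by $t^l$ and letting $t\downarrow0$ yields $g_l(u_1,u_2)\le0$.

For general $(u_1,u_2)$, apply this to $(u_1-\dot\theta_{P_0}(u_1-u_2)e_j,\,u_2)$ and let $j\to\infty$. Thus $g_l\le0$ on $\cU^2$, and $l$ is even.

On a large enough slice, the polynomials $g_l$ and $\dot\theta_{P_0}(u_1-u_2)$ are both nonzero. Since $l$ is even, some direction has $g_l<0$ and $\dot\theta_{P_0}(u_1-u_2)>0$. Along it the power is below $\alpha$ for small $t>0$. For an exact test, the argument also applies to $\alpha-\beta$. This gives $g_l\equiv0$, a contradiction. \qed

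\subsection{Proof of Proposition \ref{lpr} - Controlled Means at a Given Bandwidth}

Keep the observations with $|X-x|\le h$, and condition on their numbers $\nu_1,\nu_2$. The pairs $(\tilde X,Y)$, with $\tilde X=(X-x)/h$, form two \textit{iid} samples of bounded variables, from laws $\tilde P_1,\tilde P_2$. Put $r=(1,\tilde X,\dots,\tilde X^\rho)'$, $\Gamma=\E[K(\tilde X)rr']$, and $\gamma=\E[K(\tilde X)rY]$. By Cramer's rule, $\theta_h(P_k)=a(\tilde P_k)/b(\tilde P_k)$, where $b=\det\Gamma$ and $a$ is the first entry of $\operatorname{adj}(\Gamma)\gamma$. These are polynomial functionals whose kernels do not depend on $h$.

Apply $\phi^D$ with $D=a(\tilde P_1)b(\tilde P_2)-a(\tilde P_2)b(\tilde P_1)$. The finite-sample claims follow from Proposition \ref{constr}(a) and Lemma \ref{basic}(a), after averaging over $(\nu_1,\nu_2)$.

Under the further conditions, $\nu_k/(nh)$ converges in probability to a positive constant, and $\Gamma$ has a nonsingular limit. Hence $\sqrt{\nu_1+\nu_2}\,D=O_p(1)$. The influence function of $a/b$ is the first entry of $\Gamma^{-1}rK(\tilde X)(Y-r'\Gamma^{-1}\gamma)$. Its variance is bounded away from zero because the conditional variance of $Y$ is. Up to an error $O(|D|)$, the functions $\psi_1$ and $-\psi_2$ are $b(\tilde P_1)b(\tilde P_2)$ times these influence functions.

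The local polynomial estimator is a smooth function of bounded sample moments, and White's formula is its plug-in variance. So $S_n$ equals the statistic in Proposition \ref{constr}(c) up to $o_p(1)$. Applying that result conditionally along subsequences finishes the proof. \qed

\subsection{Proof of Proposition \ref{quant} - Quantiles}

By Section \ref{pvalid}, $\omega_P=c(P)\dot\theta_P$ for some real $c(P)$. Let $U$ be smooth with $U(0)=U(1)=0$, and take $u(x',y)=U'(y)$. Then $\dot\theta_P(u)$ is a negative multiple of $U(\theta(P))$.

Fix $P_0$, and choose $P_1$ with $\theta(P_1)\ne\theta(P_0)$. Put $P_t=(1-t)P_0+tP_1$. Choose $U_1$ positive on $(0,1)$, and $U_2$ zero near $\theta(P_0)$ but nonzero at $\theta(P_1)$. Let $u_1,u_2$ be the corresponding directions.

The polynomial $t\mapsto\omega_{P_t}(u_2)$ vanishes near $t=0$, and so it vanishes identically. Thus $c(P_t)=0$ near $t=1$. The polynomial $\omega_{P_t}(u_1)$ then vanishes near $t=1$, and so also at $t=0$. Since $\dot\theta_{P_0}(u_1)\ne0$, we get $c(P_0)=0$. \qed

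\section{Auxiliary Lemmas}\label{SC}

\begin{lemma}\label{div}
Let $f$ be an irreducible real polynomial with $f(x_0)=0$ and $\nabla f(x_0)\ne0$. Then $f$ divides every polynomial $g$ that vanishes on the real zeros of $f$ near $x_0$.
\end{lemma}
\begin{proof}
Suppose the derivative in the first variable is nonzero at $x_0$. If $f$ does not divide $g$, Gauss's lemma and B\'ezout's identity give $Af+Bg=C$, where $A,B$ are polynomials and $C$ is a nonzero polynomial in the other variables. The zeros of $f$ near $x_0$ project onto an open set of those variables. There $C$ would vanish, a contradiction.
\end{proof}

\begin{lemma}[Bertini--Noether; Fried and Jarden, 2008, Proposition 9.4.3]\label{bertini}
Let $f(x,y)$ be a real polynomial in two blocks of variables that is irreducible, as a polynomial in $x$, over the algebraic closure of $\R(y)$. There is a nonzero polynomial $\Delta$ such that $f(\cdot,y)$ is irreducible whenever $\Delta(y)\ne0$.
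\end{lemma}

\begin{lemma}\label{hensel}
Let $g=fr$ on $\mathcal A^2$, where $g$ is a polynomial functional. Suppose that on $E^2$, for every slice $E$, the functions $f$ and $r$ are polynomials of degrees at most $d_f$ and $d_r$. Suppose that on one slice they have exactly these degrees and are coprime. Then $f$ is a polynomial functional.
\end{lemma}
\begin{proof}
We use Hensel lifting. On the given slice, choose a direction $v$ at which neither leading form vanishes. By coprimality, the resultant in $t$ of $f(y+tv)$ and $r(y+tv)$ is a nonzero polynomial in $y$. Fix $y$ where it does not vanish. For $x\in\mathcal A^2$, expand
\[
f(y+s(x-y)+tv)=\sum_{i\ge0}s^if_i(t;x),
\]
and define $r_i$ and $g_i$ likewise. Then $f_0$ and $r_0$ do not depend on $x$, and they are coprime polynomials in $t$ of degrees $d_f$ and $d_r$. For $i\ge1$, the degrees in $t$ satisfy $\deg f_i<d_f$ and $\deg r_i<d_r$, and
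\[
f_0r_i+r_0f_i=g_i-\sum_{0<j<i}f_jr_{i-j}.
\]
By coprimality, the left side is an injective linear function of $(f_i,r_i)$ within these degree bounds. The coefficients of $f_i$ and $r_i$ are thus fixed linear combinations of the coefficients of the right side.

The coefficients of $g_i$ are polynomial functionals of $x$. To see this, expand the product measure in the definition of $g$ and integrate out the fixed finite measures that make up $y$ and $v$. By induction on $i$, the coefficients of $f_i$ and $r_i$ are polynomial functionals as well. So is $f(x)=\sum_{i\le d_f}f_i(0;x)$.
\end{proof}

\end{document}
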